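# Reformulating Robust Satisficing MDPs without Duality Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust satisficing Markov decision processes (RSMDPs) impose one soft constraint for every state and every transition kernel. The main theorem of Ruan, Zhou, Chen and Ho (2023) replaces these infinitely many constraints by a finite conic program, for an arbitrary norm. Its original proof, like the standard alternatives, obtains the auxiliary variables from a quoted duality or minimax theorem. This note constructs them directly, by minimizing one continuous function and subtracting block minima. The proof is short, quotes no theorem of convex analysis, and gives the result at full strength. The minimax reformulation of RSMDPs, originally proved by a second dualization, is then obtained by rescaling.

## 1. Introduction

The transition kernel of a Markov decision process (MDP) is usually estimated from data. Ruan et al. (2023) address the estimation error through robust satisficing (Long et al., 2023). The decision-maker fixes a target return, and the flow constraints may be violated in proportion to the distance between the actual and empirical kernels. The model minimizes a weighted sum of the proportionality constants.

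The tractability of this model rests on their Theorem 3.2, an exact conic reformulation. It is easy to show that a feasible point of the conic program satisfies the soft constraints. The difficulty is the converse, which requires producing the auxiliary variables of the conic program. The existing arguments delegate exactly this step to a general existence theorem.

This note makes two contributions.

(*i*). It proves the conic reformulation using only the triangle inequality and the fact that a continuous coercive function on $\mathbb{R}^n$ has a minimizer. There is no Lagrangian, conjugate, separating hyperplane, constraint qualification, or exchange of minimum and maximum.

(*ii*). It derives the minimax reformulation (their Proposition 4.1) by a change of variables. This removes their second dualization and their construction of a Slater point (their Lemma A.1).

Section 2 recalls the setting. Sections 3 and 4 state the two reformulations, and Appendix A proves them.

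**Notations.** Vectors and matrices are in boldface, $\mathbf{e}$ is an all-ones vector, and vector inequalities hold entrywise. Throughout, $\|\cdot\|$ is an arbitrary norm, $\|\boldsymbol{y}\|_*=\sup_{\|\boldsymbol{x}\|\le1}\boldsymbol{y}^\top\boldsymbol{x}$ is its dual, and $\|\cdot\|_2$ is the Euclidean norm. An infeasible minimization problem has value $+\infty$.

### Related Work

**Reformulation by duality** Ruan et al. (2023) apply strong Lagrangian duality to each soft constraint and then evaluate the conjugate of the norm. Their argument also needs the dual optimum to be attained. As Ramachandra et al. (2021) observe, satisficing around a single nominal point is a case of the globalized robust counterpart of Ben-Tal et al. (2017), and such constraints can also be treated by Fenchel duality (Ben-Tal et al., 2015).

The shortest route known to me adapts an argument of Mohajerin Esfahani & Kuhn (2018): use the bidual identity $\|\cdot\|_{**}=\|\cdot\|$ to write the norm as a maximum over the dual ball, and then apply a minimax theorem. The proof below needs neither result. Zhang et al. (2022) simplify a different step in the Wasserstein setting. They reduce a supremum over distributions to pointwise suprema, whereas the task here is to eliminate a pointwise supremum.

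**Sublinear functions and proximal points** The two devices used below are classical. The auxiliary function is of the kind used in Pták's (1956) proof of the Mazur–Orlicz theorem and in Simons' (2008) treatment of the Hahn–Banach–Lagrange theorem. Both authors then invoke Hahn–Banach to obtain a linear minorant. Here the minorant is read off from a proximal point, an idea due to Moreau (1965). See Borwein (1982) for another elementary construction of subgradients, and Borwein & Zhu (2006) for variational proofs in convex analysis. The contribution of this note is to combine these devices into a complete elementary proof for RSMDPs.

## 2. Preliminaries

Consider an MDP with states $\mathcal{S}=\{1,\dots,S\}$, actions $\mathcal{A}=\{1,\dots,A\}$, rewards $\boldsymbol{r}\in\mathbb{R}^{SA}_+$, initial distribution $\boldsymbol{d}$ and discount factor $\gamma\in(0,1)$. Put $n=S^2A$. A vector in $\mathbb{R}^n$ consists of blocks of length $S$, one for each state-action pair. The matrix $\boldsymbol{B}=\mathrm{diag}(\mathbf{e}^\top,\dots,\mathbf{e}^\top)\in\mathbb{R}^{SA\times n}$ sums each block, so the transition kernels form the convex set

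$$\mathcal{P}=\{\boldsymbol{p}\in\mathbb{R}^n_+\mid\boldsymbol{B}\boldsymbol{p}=\mathbf{e}\}.$$

Adding $\boldsymbol{B}^\top\boldsymbol{\alpha}$ to a vector adds the constant $\alpha_j$ to every entry of its $j$-th block.

For $\boldsymbol{u}\in\mathbb{R}^{SA}$, write $\boldsymbol{u}_s=(u_{s,a})_{a\in\mathcal{A}}$, and define $\boldsymbol{Q}_s\in\mathbb{R}^{n\times SA}$ by

$$\boldsymbol{p}^\top\boldsymbol{Q}_s\boldsymbol{u}=\gamma\sum_{s'\in\mathcal{S}}\sum_{a\in\mathcal{A}}p_{s',a,s}\,u_{s',a}\qquad\forall\boldsymbol{p}\in\mathbb{R}^n,\ \boldsymbol{u}\in\mathbb{R}^{SA}.$$

The nominal MDP with kernel $\boldsymbol{p}$ maximizes $\boldsymbol{r}^\top\boldsymbol{u}$ over $\boldsymbol{u}\ge\mathbf{0}$, subject to the flow constraints $\mathbf{e}^\top\boldsymbol{u}_s-\boldsymbol{p}^\top\boldsymbol{Q}_s\boldsymbol{u}-d_s\le0$ for all $s\in\mathcal{S}$.

## 3. Robust Satisficing MDPs

### 3.1. Model

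Given an empirical kernel $\hat{\boldsymbol{p}}\in\mathcal{P}$, weights $\boldsymbol{w}\in\mathbb{R}^S_+$ and a target $\tau$, the RSMDP is

$$
\begin{aligned}
\min\ & \boldsymbol{w}^\top\boldsymbol{k}\\
\text{s.t.}\ & \mathbf{e}^\top\boldsymbol{u}_s-\boldsymbol{p}^\top\boldsymbol{Q}_s\boldsymbol{u}-d_s\le k_s\|\boldsymbol{p}-\hat{\boldsymbol{p}}\| &&\forall\boldsymbol{p}\in\mathcal{P},\ s\in\mathcal{S}\\
& \boldsymbol{r}^\top\boldsymbol{u}\ge\tau\\
& \boldsymbol{u}\in\mathbb{R}^{SA}_+,\ \boldsymbol{k}\in\mathbb{R}^S_+.
\end{aligned}\tag{1}
$$

### 3.2. Reformulation

The main theorem follows, with the meaning of equivalence made explicit.

**Theorem 3.1** (Ruan et al., 2023, Theorem 3.2). *For every norm, problem (1) is equivalent to the conic program*

$$
\begin{aligned}
\min\ & \sum_{s\in\mathcal{S}}w_s\|\boldsymbol{\beta}_s-\boldsymbol{Q}_s\boldsymbol{u}-\boldsymbol{B}^\top\boldsymbol{\alpha}_s\|_*\\
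\text{s.t.}\ & \mathbf{e}^\top\boldsymbol{u}_s-d_s\le-\hat{\boldsymbol{p}}^\top\boldsymbol{\beta}_s+\hat{\boldsymbol{p}}^\top\boldsymbol{Q}_s\boldsymbol{u} &&\forall s\in\mathcal{S}\\
& \boldsymbol{r}^\top\boldsymbol{u}\ge\tau\\
& \boldsymbol{u}\in\mathbb{R}^{SA}_+,\ \boldsymbol{\alpha}_s\in\mathbb{R}^{SA},\ \boldsymbol{\beta}_s\in\mathbb{R}^n_+ &&\forall s\in\mathcal{S}.
\end{aligned}\tag{2}
$$

*Precisely, $(\boldsymbol{u},\boldsymbol{k})$ is feasible in (1) if and only if there is a feasible $(\boldsymbol{u},\boldsymbol{\alpha},\boldsymbol{\beta})$ in (2) with $\|\boldsymbol{\beta}_s-\boldsymbol{Q}_s\boldsymbol{u}-\boldsymbol{B}^\top\boldsymbol{\alpha}_s\|_*\le k_s$ for all $s$. In particular, the two problems have the same optimal value and the same optimal $\boldsymbol{u}$.*

The proof replaces the allowance $k_s\|\boldsymbol{p}-\hat{\boldsymbol{p}}\|$ by a linear one, $\boldsymbol{y}^\top(\boldsymbol{p}-\hat{\boldsymbol{p}})$ with $\|\boldsymbol{y}\|_*\le k_s$. The vector $\boldsymbol{y}$ comes from one unconstrained minimization. Then $\boldsymbol{\beta}_s$ is $\boldsymbol{Q}_s\boldsymbol{u}+\boldsymbol{y}$ with its block minima subtracted. Nonsmooth norms, zero entries of $\hat{\boldsymbol{p}}$, and zero values of $k_s$ or $w_s$ need no separate treatment.

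A special case shows how much a quoted duality theorem would supply. Suppose that $\hat{\boldsymbol{p}}>\mathbf{0}$ and that the $s$-th flow constraint is tight at $\hat{\boldsymbol{p}}$. The soft constraint then says that the functional $\boldsymbol{Q}_s\boldsymbol{u}$ has norm at most $k_s$ on $\ker\boldsymbol{B}$. Since (2) forces $\boldsymbol{\beta}_s=\mathbf{0}$, the theorem says that this restricted functional extends to $\mathbb{R}^n$ with the same bound. This is itself a Hahn–Banach statement, so citing a separation or duality theorem would amount to citing the whole difficulty.

## 4. Minimax Reformulation

The first-order method of Ruan et al. (2023) operates on a saddle-point form of (2). Define $\mathcal{U}=\{\boldsymbol{u}\in\mathbb{R}^{SA}_+\mid\boldsymbol{r}^\top\boldsymbol{u}\ge\tau\}$ and

$$\mathcal{V}(w)=\{(\lambda,\boldsymbol{\theta})\in\mathbb{R}_+\times\mathbb{R}^n_+\mid\|\boldsymbol{\theta}-\lambda\hat{\boldsymbol{p}}\|\le w,\ \boldsymbol{B}\boldsymbol{\theta}=\lambda\mathbf{e}\}.$$

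**Proposition 4.1** (Ruan et al., 2023, Proposition 4.1). *If $\boldsymbol{w}>\mathbf{0}$, problems (1) and (2) are equivalent to*

$$\min_{\boldsymbol{u}\in\mathcal{U}}\ \sup_{(\lambda_s,\boldsymbol{\theta}_s)\in\mathcal{V}(w_s):\,s\in\mathcal{S}}\ \sum_{s\in\mathcal{S}}\left(\lambda_s(\mathbf{e}^\top\boldsymbol{u}_s-d_s)-\boldsymbol{\theta}_s^\top\boldsymbol{Q}_s\boldsymbol{u}\right).\tag{3}$$

*Precisely, for each $\boldsymbol{u}\in\mathcal{U}$, the supremum equals the optimal value of (1), and of (2), with $\boldsymbol{u}$ fixed. It is attained whenever it is finite.*

The reason is that $\boldsymbol{\theta}_s$ is just a rescaled transition kernel.

## 5. Conclusion

Neither reformulation of norm-based RSMDPs needs a duality theorem. The conic variables come from a proximal point and block minima, and the minimax variables are rescaled kernels.

## A. Technical Results and Proofs

### A.1. Proofs of Results in Section 3

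**Proof of Theorem 3.1** Fix $\boldsymbol{u}$, $s$ and $k\ge0$. Put $\boldsymbol{c}=\boldsymbol{Q}_s\boldsymbol{u}$, and let $g(\boldsymbol{p})=\boldsymbol{c}^\top\boldsymbol{p}+d_s-\mathbf{e}^\top\boldsymbol{u}_s$ be the slack of the flow constraint. The feasibility claim is the equivalence, for each $s$, of:

**(a)** $g(\boldsymbol{p})+k\|\boldsymbol{p}-\hat{\boldsymbol{p}}\|\ge0$ for all $\boldsymbol{p}\in\mathcal{P}$.

**(b)** Some $\boldsymbol{\alpha}$ and $\boldsymbol{\beta}\ge\mathbf{0}$ satisfy $\boldsymbol{\beta}^\top\hat{\boldsymbol{p}}\le g(\hat{\boldsymbol{p}})$ and $\|\boldsymbol{\beta}-\boldsymbol{c}-\boldsymbol{B}^\top\boldsymbol{\alpha}\|_*\le k$.

The optimality claims then follow because $\boldsymbol{w}\ge\mathbf{0}$.

Since $\boldsymbol{B}(\boldsymbol{p}-\hat{\boldsymbol{p}})=\mathbf{0}$ on $\mathcal{P}$, any vectors related by $\boldsymbol{y}=\boldsymbol{\beta}-\boldsymbol{c}-\boldsymbol{B}^\top\boldsymbol{\alpha}$ satisfy

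$$g(\boldsymbol{p})+\boldsymbol{y}^\top(\boldsymbol{p}-\hat{\boldsymbol{p}})=g(\hat{\boldsymbol{p}})-\boldsymbol{\beta}^\top\hat{\boldsymbol{p}}+\boldsymbol{\beta}^\top\boldsymbol{p}\qquad\forall\boldsymbol{p}\in\mathcal{P}.\tag{4}$$

Under (b), the right-hand side is nonnegative and $\boldsymbol{y}^\top(\boldsymbol{p}-\hat{\boldsymbol{p}})\le k\|\boldsymbol{p}-\hat{\boldsymbol{p}}\|$, so (a) holds. Conversely, assume (a).

*Step 1: An auxiliary function.* For $\boldsymbol{z}\in\mathbb{R}^n$, let

$$f(\boldsymbol{z})=\inf_{\lambda\ge0,\ \boldsymbol{p}\in\mathcal{P}}\ \big\{k\|\boldsymbol{z}+\lambda(\boldsymbol{p}-\hat{\boldsymbol{p}})\|+\lambda g(\boldsymbol{p})\big\}.$$

The triangle inequality and (a) give $f(\boldsymbol{z})\ge-k\|\boldsymbol{z}\|$. The choices $\lambda=0$ and $\lambda=1$ give, respectively,

$$f(\boldsymbol{z})\le k\|\boldsymbol{z}\|\quad\forall\boldsymbol{z}\in\mathbb{R}^n,\qquad f(\hat{\boldsymbol{p}}-\boldsymbol{p})\le g(\boldsymbol{p})\quad\forall\boldsymbol{p}\in\mathcal{P}.\tag{5}$$

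Moreover,

$$f(\boldsymbol{z}+t\boldsymbol{v})\le f(\boldsymbol{z})+tf(\boldsymbol{v})\qquad\forall\boldsymbol{z},\boldsymbol{v}\in\mathbb{R}^n,\ t>0.\tag{6}$$

To see this, take candidates $(\lambda,\boldsymbol{p})$ for $\boldsymbol{z}$ and $(\lambda',\boldsymbol{p}')$ for $\boldsymbol{v}$, and put $\mu=\lambda+t\lambda'$. By convexity, $\lambda\boldsymbol{p}+t\lambda'\boldsymbol{p}'=\mu\boldsymbol{p}''$ for some $\boldsymbol{p}''\in\mathcal{P}$. Since $g$ is affine, $\mu g(\boldsymbol{p}'')=\lambda g(\boldsymbol{p})+t\lambda'g(\boldsymbol{p}')$. Use the candidate $(\mu,\boldsymbol{p}'')$ for $\boldsymbol{z}+t\boldsymbol{v}$, apply the triangle inequality, and take infima.

*Step 2: One minimization.* By (5) and (6), $|f(\boldsymbol{z})-f(\boldsymbol{z}')|\le k\|\boldsymbol{z}-\boldsymbol{z}'\|$. Hence $f(\boldsymbol{z})+\frac12\|\boldsymbol{z}\|_2^2$ is continuous and coercive, and has a minimizer $\boldsymbol{z}^\star$. Put $\boldsymbol{y}=-\boldsymbol{z}^\star$. Comparing $\boldsymbol{z}^\star$ with $\boldsymbol{z}^\star+t\boldsymbol{v}$ and using (6) gives

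$$0\le tf(\boldsymbol{v})-t\,\boldsymbol{y}^\top\boldsymbol{v}+\tfrac12t^2\|\boldsymbol{v}\|_2^2.$$

Divide by $t$ and let $t\downarrow0$ to get $\boldsymbol{y}^\top\boldsymbol{v}\le f(\boldsymbol{v})$ for all $\boldsymbol{v}$. By (5),

$$\|\boldsymbol{y}\|_*\le k,\qquad g(\boldsymbol{p})+\boldsymbol{y}^\top(\boldsymbol{p}-\hat{\boldsymbol{p}})\ge0\quad\forall\boldsymbol{p}\in\mathcal{P}.\tag{7}$$

*Step 3: Block minima.* Let $-\alpha_j$ be the smallest entry of the $j$-th block of $\boldsymbol{c}+\boldsymbol{y}$, and put $\boldsymbol{\beta}=\boldsymbol{c}+\boldsymbol{y}+\boldsymbol{B}^\top\boldsymbol{\alpha}$. Then $\boldsymbol{\beta}\ge\mathbf{0}$, and every block of $\boldsymbol{\beta}$ has a zero entry. Let $\boldsymbol{p}\in\mathcal{P}$ place unit mass on one such entry in each block, so that $\boldsymbol{\beta}^\top\boldsymbol{p}=0$. For this $\boldsymbol{p}$, (4) and (7) give $\boldsymbol{\beta}^\top\hat{\boldsymbol{p}}\le g(\hat{\boldsymbol{p}})$. Together with $\|\boldsymbol{y}\|_*\le k$, this is (b). □

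### A.2. Proofs of Results in Section 4

**Proof of Proposition 4.1** The supremum in (3) separates over states. Fix $\boldsymbol{u}\in\mathcal{U}$ and $s$, write $w=w_s$, and keep $\boldsymbol{c}$ and $g$ as above. The elements of $\mathcal{V}(w)$ are exactly the pairs $(\lambda,\lambda\boldsymbol{p})$ with $\lambda\ge0$, $\boldsymbol{p}\in\mathcal{P}$ and $\lambda\|\boldsymbol{p}-\hat{\boldsymbol{p}}\|\le w$. (Note that $\lambda=0$ forces $\boldsymbol{\theta}=\mathbf{0}$.) The $s$-th supremum is therefore

$$m=\sup\{-\lambda g(\boldsymbol{p})\mid\lambda\ge0,\ \boldsymbol{p}\in\mathcal{P},\ \lambda\|\boldsymbol{p}-\hat{\boldsymbol{p}}\|\le w\}\in[0,+\infty].$$

For $k\ge0$, condition (a) is equivalent to $m\le wk$. Indeed, (a) gives $-\lambda g(\boldsymbol{p})\le k\lambda\|\boldsymbol{p}-\hat{\boldsymbol{p}}\|\le wk$. For the converse, take $\lambda=w/\|\boldsymbol{p}-\hat{\boldsymbol{p}}\|$ if $\boldsymbol{p}\ne\hat{\boldsymbol{p}}$, and let $\lambda\to\infty$ if $\boldsymbol{p}=\hat{\boldsymbol{p}}$.

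Thus $m$ is the least value of $w_sk_s$ allowed by the $s$-th soft constraint, and $m=+\infty$ when no $k_s$ is allowed. Summing over $s$ identifies (3) with (1), and Theorem 3.1 identifies it with (2).

For attainment, suppose $m<\infty$, so that $g(\hat{\boldsymbol{p}})\ge0$. Write $\boldsymbol{\theta}=\lambda\hat{\boldsymbol{p}}+\boldsymbol{x}$. The objective becomes $-\lambda g(\hat{\boldsymbol{p}})-\boldsymbol{c}^\top\boldsymbol{x}$, and the constraints become

$$\lambda\ge0,\qquad\|\boldsymbol{x}\|\le w,\qquad\boldsymbol{B}\boldsymbol{x}=\mathbf{0},\qquad\lambda\hat{\boldsymbol{p}}+\boldsymbol{x}\ge\mathbf{0}.$$

Choose $\Lambda\ge0$ such that $\Lambda\hat p_i\ge|x_i|$ whenever $\hat p_i>0$ and $\|\boldsymbol{x}\|\le w$. Replacing $\lambda$ by $\min\{\lambda,\Lambda\}$, with $\boldsymbol{x}$ fixed, preserves feasibility and does not decrease the objective. The supremum can therefore be taken over a nonempty compact set, so it is attained. □

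## B. Limitations

The simplification concerns the complete argument, including the results it depends on. If the minimax theorem and the bidual identity are granted for free, the minimax route takes fewer printed lines. The minimization in Step 2 proves existence and is not proposed as an algorithm. The convergence rate in Theorem 4.2 of Ruan et al. (2023) is a specialization of a result of Chambolle & Pock (2016) and is not revisited here.
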